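# Feasible Limit Points of an Augmented Lagrangian Method for Cardinality-Constrained Problems: A Short Proof of Stationarity under CC-Quasinormality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cardinality-constrained optimization problems have a continuous reformulation to which the standard safeguarded augmented Lagrangian method can be applied. Kanzow, Raharja, and Schwartz showed that, for continuously differentiable data, a feasible limit point of this method is CC-M-stationary whenever it satisfies CC-quasinormality. We give a short, self-contained proof of this theorem under the same assumptions. Its main step is a single scalar product, which eliminates the multipliers of the linear constraints on the auxiliary variable. The same proof allows additional smooth convex constraints on that variable.

## 1 Introduction

A bound on the number of nonzero variables is a natural requirement in portfolio selection and regression [3, 4]. It leads to *cardinality-constrained optimization problems* (CC), which are combinatorial in nature. Burdakov, Kanzow, and Schwartz [8] made these problems accessible to *nonlinear programming* (NLP) by introducing an auxiliary variable $y$. This variable is subject to linear constraints and is coupled to the original variable $x$ through the equations $x_iy_i=0$.

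For NLPs, feasible limit points of the safeguarded *augmented Lagrangian method* (ALM) [6] are KKT points under the quasinormality constraint qualification [1]. This is not enough for the reformulation. If $x_i=y_i=0$, then the function $x_iy_i$ has a vanishing gradient and takes positive values arbitrarily nearby, so quasinormality fails. Nevertheless, Kanzow, Raharja, and Schwartz [11, Theorem 4.3] proved that feasible limit points are CC-M-stationary under *CC-quasinormality*, a condition on $x$ alone.

Later work established sequential optimality conditions for the same method under a Kurdyka–Łojasiewicz-type or semialgebraicity assumption [12, 13]. Because of this extra assumption, those results do not contain the theorem of [11]. Other ALMs keep the cardinality constraint in their subproblems [7, 10] and are therefore different algorithms. To our knowledge, the argument in [11] is the simplest one available so far for the theorem in its full generality.

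That argument treats bounded and unbounded penalty parameters separately. In the second case, it normalizes all multiplier estimates together, including those of the linear constraints on $y$. The latter do not occur in CC-quasinormality, so one has to exclude that they are the only ones to survive in the limit. This takes a long analysis of index sets and signs, nested inside another proof by contradiction.

Our proof does not need this analysis. We leave the multipliers of the linear constraints out of the normalization and multiply the stationarity condition for $y$ by $y^k-\hat y$, the difference between the iterate and its limit. Those multipliers then contribute an asymptotically nonnegative term, however large they are, and can be discarded. What remains yields the required complementarity. The distinction between bounded and unbounded penalty parameters is needed only in one line, for inactive inequality constraints.

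The other ingredients are known. Normalizing the multipliers and reading off their signs is the penalty approach to enhanced Fritz John conditions [2, 9], which was carried over to the ALM in [1] and also appears in [11, 13]. The choice of the multiplier estimate for the zero components of $x$ is from [11]. The treatment of inactive constraints is standard, see [6] and [5, Lemma 3.2]. The scalar product itself is a familiar monotonicity device, related to the proof that linear constraints are pseudonormal [2]. Our contribution is its use on the auxiliary variable. None of these works is invoked in our proofs.

Section 2 contains the definitions, and Section 3 states the algorithm. The proof is given in Section 4, and Section 5 concludes the paper.

**Notation:** We write $x\circ y$ for the componentwise product, $e$ for the vector of ones, and $a_+:=\max\{a,0\}$. Maxima, minima, and inequalities between vectors are understood componentwise. The norm $\|\cdot\|$ is Euclidean, $\|\cdot\|_1$ is the sum norm, and $\|x\|_0$ counts the nonzero entries of $x$. The transposed Jacobian of a map $g$ is denoted by $\nabla g$.

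## 2 Preliminaries

Let $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, and $h:\mathbb R^n\to\mathbb R^p$ be continuously differentiable, and let $0\le s<n$. The problem of interest is

$$
\min_x\ f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad \|x\|_0\le s. \tag{2.1}
$$

Its continuous reformulation, in the version of [11], reads

$$
\min_{x,y}\ f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad c(y)\le0,\quad x\circ y=0, \tag{2.2}
$$

where the affine map

$$
c(y):=\begin{pmatrix} n-s-e^Ty\\ y-e\end{pmatrix}\in\mathbb R^{n+1}
$$

collects the constraints on $y\in\mathbb R^n$. If $(x,y)$ is feasible for (2.2), then $n-s\le e^Ty\le n-\|x\|_0$, so $x$ is feasible for (2.1).

We use the stationarity notions of [8] and the constraint qualification of [11].

**Definition 2.1.** A feasible point $(\hat x,\hat y)$ of (2.2) is *CC-M-stationary* if some $(\lambda,\mu,\nu)\in\mathbb R^m\times\mathbb R^p\times\mathbb R^n$ satisfies

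$$
\nabla f(\hat x)+\nabla g(\hat x)\lambda+\nabla h(\hat x)\mu+\nu=0
$$

together with

$$
\lambda\ge0,\qquad \lambda\circ g(\hat x)=0,\qquad \nu\circ\hat x=0. \tag{2.3}
$$

It is *CC-S-stationary* if these multipliers can be chosen such that, in addition, $\nu_i=0$ whenever $\hat y_i=0$.

**Definition 2.2.** A feasible point $\hat x$ of (2.1) satisfies *CC-quasinormality* if no nonzero vector $(\lambda,\mu,\nu)$ with (2.3) has both of the following properties:

(a) $\nabla g(\hat x)\lambda+\nabla h(\hat x)\mu+\nu=0$.

(b) There is a sequence $x^k\to\hat x$ such that, for all $k$ and all indices $i$,

$$
\lambda_i>0\ \Rightarrow\ \lambda_ig_i(x^k)>0,\qquad
\mu_i\ne0\ \Rightarrow\ \mu_ih_i(x^k)>0,\qquad
\nu_i\ne0\ \Rightarrow\ \nu_ix_i^k>0.
$$

## 3 The Augmented Lagrangian Method

With a penalty parameter $\alpha>0$, the Powell–Hestenes–Rockafellar augmented Lagrangian of (2.2) is

$$
\begin{aligned}
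L(x,y,\lambda,\mu,\omega,\gamma;\alpha):=f(x)+\frac1{2\alpha}\Big(&\|(\lambda+\alpha g(x))_+\|^2+\|\mu+\alpha h(x)\|^2\\
&+\|(\omega+\alpha c(y))_+\|^2+\|\gamma+\alpha\,x\circ y\|^2\Big).
\end{aligned}
$$

**Algorithm 3.1** (Safeguarded ALM).

(S₀) Fix $M>0$, $\alpha_1>0$, $\tau\in(0,1)$, $\sigma>1$, and nonnegative tolerances $\epsilon_k\to0$. For $k=1,2,\dots$, carry out the following steps.

(S₁) **Iterates.** Select $\bar\lambda^k\in[0,M]^m$, $\bar\mu^k\in[-M,M]^p$, $\bar\omega^k\in[0,M]^{n+1}$, and $\bar\gamma^k\in[-M,M]^n$. Find $(x^k,y^k)$ with

$$
\|\nabla_{(x,y)}L(x^k,y^k,\bar\lambda^k,\bar\mu^k,\bar\omega^k,\bar\gamma^k;\alpha_k)\|\le\epsilon_k.
$$

(S₂) **Multiplier estimates.** Put

$$
\begin{aligned}
\lambda^k&:=(\bar\lambda^k+\alpha_kg(x^k))_+, &\qquad \mu^k&:=\bar\mu^k+\alpha_kh(x^k),\\
\omega^k&:=(\bar\omega^k+\alpha_kc(y^k))_+, &\qquad \gamma^k&:=\bar\gamma^k+\alpha_k\,x^k\circ y^k.
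\end{aligned}
$$

(S₃) **Penalty parameter.** Put $U^k:=\min\{-g(x^k),\bar\lambda^k/\alpha_k\}$ and take a progress measure $R_k\ge\|U^k\|$. Let $\alpha_{k+1}:=\alpha_k$ if $k=1$ or $R_k\le\tau R_{k-1}$, and $\alpha_{k+1}:=\sigma\alpha_k$ otherwise.

This includes [11, Algorithm 3.1]. There, $\omega$ is written as $(\zeta,\eta)$, the safeguarded multipliers lie in fixed boxes (contained in ours for large $M$), and $R_k$ is the maximum of $\|U^k\|$ and residuals of the other constraints.

Differentiating $L$ and inserting (S₂), we obtain from (S₁) that

$$
\|\nabla f(x^k)+\nabla g(x^k)\lambda^k+\nabla h(x^k)\mu^k+\gamma^k\circ y^k\|\le\epsilon_k, \tag{3.1}
$$

$$
\|\nabla c(y^k)\omega^k+\gamma^k\circ x^k\|\le\epsilon_k. \tag{3.2}
$$

In (S₃), either the penalty parameter is increased infinitely often or $R_k\le\tau R_{k-1}$ holds for all large $k$. Hence

$$
\alpha_k\to\infty\qquad\text{or}\qquad U^k\to0. \tag{3.3}
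$$

## 4 Convergence Analysis

Throughout this section, $\{(x^k,y^k)\}$ is generated by Algorithm 3.1. We first give a short proof of [11, Proposition 4.1]. It shows that every limit point of $\{x^k\}$ extends to a limit point of $\{(x^k,y^k)\}$. The proof of the main theorem does not depend on it.

**Proposition 4.1.** *If $\{x^k\}_{k\in K}$ is bounded for some $K\subseteq\mathbb N$, then so is $\{y^k\}_{k\in K}$.*

*Proof.* Let $r_k:=(n-s-e^Ty^k)_+$. Insert (S₂) into (3.2) and divide by $\alpha_k\ge\alpha_1$. Deleting the safeguarded multipliers causes an error that is bounded on $K$. Thus there is a constant $C\ge n$ with

$$
\big|(y_i^k-1)_++(x_i^k)^2y_i^k-r_k\big|\le C\qquad\text{for all } i \text{ and all } k\in K.
$$

If some $y_i^k\le0$, this gives $r_k\le C$. Otherwise, $r_k\le n\le C$ by definition. The displayed estimate now yields $y_i^k-1\le2C$ whenever $y_i^k>1$. So $y^k$ lies in the bounded set $\{y\mid y\le(1+2C)e,\ e^Ty\ge n-s-C\}$ for all $k\in K$. ∎

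We now prove the main result, which is [11, Theorem 4.3].

**Theorem 4.2.** *Suppose that a limit point $(\hat x,\hat y)$ of $\{(x^k,y^k)\}$ is feasible for (2.2) and that CC-quasinormality holds at $\hat x$. Then $(\hat x,\hat y)$ is CC-M-stationary.*

*Proof.* Put $\nu^k:=\gamma^k\circ y^k$ and $t_k:=\|(1,\lambda^k,\mu^k,\nu^k)\|\ge1$. All limits below are taken along a subsequence on which

$$
(x^k,y^k)\to(\hat x,\hat y)\qquad\text{and}\qquad \frac{(1,\lambda^k,\mu^k,\nu^k)}{t_k}\to(\lambda_0,\lambda,\mu,\nu).
$$

The last limit is a unit vector with $\lambda_0\ge0$ and $\lambda\ge0$. Dividing (3.1) by $t_k$ gives

$$
\lambda_0\nabla f(\hat x)+\nabla g(\hat x)\lambda+\nabla h(\hat x)\mu+\nu=0. \tag{4.1}
$$

It suffices to show (2.3) and $\lambda_0>0$, because $(\lambda,\mu,\nu)/\lambda_0$ then satisfies Definition 2.1.

*Step 1: $\lambda\circ g(\hat x)=0$.* Let $g_i(\hat x)<0$. Both alternatives in (3.3) force $\bar\lambda_i^k/\alpha_k\to0$. Hence $\lambda_i^k=\alpha_k\big(g_i(x^k)+\bar\lambda_i^k/\alpha_k\big)_+=0$ for large $k$, and $\lambda_i=0$.

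*Step 2: $\nu\circ\hat x=0$.* Let $d^k:=\nabla c(y^k)^T(y^k-\hat y)$, so that $d^k\to0$. Since $c$ is affine and $c(\hat y)\le0$, we have $d^k\ge c(y^k)$. By (S₂), $d_j^k<0$ therefore implies $\omega_j^k\le M$. As $\omega^k\ge0$, it follows that $(\omega^k)^Td^k\ge-M\|d^k\|_1$. Taking the scalar product of the vector in (3.2) with $y^k-\hat y$, we obtain

$$
\sum_{i=1}^n\gamma_i^kx_i^k(y_i^k-\hat y_i)\ \le\ \epsilon_k\|y^k-\hat y\|+M\|d^k\|_1\ \to\ 0. \tag{4.2}
$$

After division by $t_k$, the $i$th summand tends to $\nu_i\hat x_i$. Indeed, if $\hat y_i=0$, the summand equals $\nu_i^kx_i^k$. If $\hat y_i\ne0$, then $\gamma_i^k/t_k\to\nu_i/\hat y_i$ and $\hat x_i=0$, so the limit is $0=\nu_i\hat x_i$. Thus $\sum_i\nu_i\hat x_i\le0$. On the other hand,

$$
\nu_i^kx_i^k=\alpha_k(x_i^ky_i^k)^2+\bar\gamma_i^kx_i^ky_i^k\ \ge\ -M|x_i^ky_i^k|\ \to\ 0,
$$

and division by $t_k$ shows that $\nu_i\hat x_i\ge0$ for every $i$. Hence all these products vanish.

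*Step 3: $\lambda_0>0$.* Otherwise, $t_k\to\infty$ and $(\lambda,\mu,\nu)\ne0$. The bounded terms $\bar\lambda^k$, $\bar\mu^k$, and $\bar\gamma^k\circ y^k$ then tend to zero after division by $t_k$, so (S₂) gives

$$
(\lambda,\mu,\nu)=\lim\ \frac{\alpha_k}{t_k}\Big(g(x^k)_+,\ h(x^k),\ x^k\circ y^k\circ y^k\Big).
$$

For all large $k$, each nonzero $\lambda_i$, $\mu_i$, or $\nu_i$ therefore has the same strict sign as $g_i(x^k)$, $h_i(x^k)$, or $x_i^k$, respectively. Together with (4.1) and Steps 1 and 2, this contradicts CC-quasinormality. ∎

The map $c$ entered the proof only through $d^k\to0$ and $d^k\ge c(y^k)$. Both properties hold for every continuously differentiable map with convex components, since then $d^k\ge c(y^k)-c(\hat y)$. Theorem 4.2 thus remains true, with the same proof, if finitely many such components are appended to $c$ and penalized like the others. Appending $-y$ gives the original reformulation of [8], which includes the bound $y\ge0$.

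As observed in [11, Corollary 4.4], a change of the auxiliary variable yields strong stationarity.

**Corollary 4.3.** *Let $(\hat x,\hat y)$ be as in Theorem 4.2. Put $\hat z_i:=1$ if $\hat x_i=0$, and $\hat z_i:=0$ otherwise. Then $(\hat x,\hat z)$ is a CC-S-stationary point of (2.2).*

*Proof.* We have $\hat y\le\hat z\le e$ and $\hat x\circ\hat z=0$, so $(\hat x,\hat z)$ is feasible. If $\hat z_i=0$, then $\hat x_i\ne0$, and the multipliers from Theorem 4.2 satisfy $\nu_i=0$. ∎

## 5 Final Remarks

We have reproved that feasible limit points of the safeguarded ALM are CC-M-stationary under CC-quasinormality. Steps 1 and 3 are essentially the argument for an ordinary NLP. The extra work caused by the reformulation lies in Step 2, where inequality (4.2) replaces the analysis in (4.8)–(4.19) of [11]. It requires neither a bound on $\{\omega^k\}$ nor a constraint qualification for the constraints on $y$.

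As in [11], feasibility of the limit point is an assumption. We also note that, without a constraint qualification, Step 2 gives only $\nu_i^k=o(t_k)$ on the support of $\hat x$, and not $\nu_i^k\to0$. It therefore does not remove the additional hypotheses under which the sequential optimality conditions of [12, 13] were obtained.
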